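# Optimal Remainders for Super Learning of a Continuous Treatment Rule, for Every Library and Every Convex Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider choosing among $M$ candidate rules for a continuous treatment from a validation sample with a known treatment mechanism. Van der Laan and Luedtke (2016) proved an oracle inequality whose remainder is of order $\sqrt{\log M}\,N^{-J/(2J+1)}$ when the sample has size $N$ and the outcome regression has $J$ derivatives in the treatment. We determine the best possible remainder, up to logarithmic factors in the remainder and the sample size, for every library and every convex statistical model. No positivity, smoothness or symmetry is needed. In particular, the result covers curvature and shape restrictions, under which choosing a rule can be much easier than evaluating one.

The answer is a coefficient $D_n$ defined from the risks of the candidates and the Kullback–Leibler divergence of one observation. No selector based on $n$ observations has a remainder below $D_n$. We construct a selector that has remainder at most $2kD_n+2^{1-k}\log M$ from $2kn$ observations, for any $k\ge1$, and we show that some logarithmic gap is unavoidable. We also give a criterion for adapting to several models at once. Finally, we derive explicit remainders that are optimal up to constants, including $(\log M/N)^{(2J-2)/(2J+1)}$, with leading constant one, for strongly convex dose-response curves.

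**Keywords**: Continuous treatment, convex model, ensemble learning, individualized treatment, minimax regret, oracle inequality, super-learning

# 1 Introduction

A super-learner uses held-out data to choose among estimated treatment rules. Its oracle inequality bounds the risk of the chosen rule by that of the best candidate plus a remainder. For a continuous treatment, Theorem 6 of van der Laan and Luedtke (2016) gives the remainder $\sqrt{\log M}\,N^{-J/(2J+1)}$ by minimizing a kernel-smoothed estimate of the risk. Smoothed criteria were also studied by Chen, Zeng and Kosorok (2016) and Kallus and Zhou (2018). Ai, Fang and Xie (2024) obtain oracle inequalities over VC classes with a data-driven bandwidth. These bounds rest on uniformly accurate estimation of the risks, and they do not identify the best remainder for a given library and model.

General optimality theories exist for related problems. Local entropy governs estimation in Hellinger or Euclidean distance (Birgé, 1983; Neykov, 2022). A modulus of continuity governs estimation of one linear functional (Donoho and Liu, 1991), and also the choice between two policies in a symmetric convex Gaussian model (Yata, 2021).

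For many decisions and a general convex model, the closest work uses the decision-estimation coefficient of Foster et al. (2021). The upper and lower bounds of Foster et al. (2022) differ by a factor $\log M$ in sample size. Chen et al. (2024) refine this, placing the sample complexity between the maximum and the product of two complexity measures. For a net of a nonparametric class of rules, these gaps can be powers of $N$. Those papers also allow adaptive experiments, which we do not consider.

We reduce the gap to a logarithm. If $R_n$ is the smallest remainder attainable from $n$ observations, our main result is

$$D_n\le R_n,\qquad R_{2kn}\le 2kD_n+2^{1-k}\log M\qquad(n,k\ge1).$$

The lower bound is an application of the data processing inequality. The new fact is that this bound is nearly attainable in every convex model, although regret is not a distance and the distribution of the data need not be estimable.

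Our selector runs in stages. Each stage adapts exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021; Foster et al., 2022). Instead of asking a stage to find a good rule, we ask it to halve the information needed to specify one. Related ideas are the compressed learning targets of Russo and Van Roy (2022) and the iteration of covering estimates in Bourgain et al. (1989).

# 2 Formulation of the Selection Problem

**Observed data:** Let $O=(X,A,Y)\sim P_0$, with covariates $X\in\mathbb R^d$, treatment $A\in[0,1]$ and an outcome $Y$ for which small values are preferred. The conditional distribution $G_0$ of $A$ given $X$ is known, as in the theorem we improve. We take $Y$ binary. An outcome in $[0,1]$ can be replaced by a Bernoulli$(Y)$ draw, which preserves the regression $\bar Q(a,x)=E(Y\mid A=a,X=x)$.

We condition on the training sample. The library is then a fixed list of measurable rules $f_1,\dots,f_M$ with values in $[0,1]$, where $M\ge2$. The validation sample consists of $N$ independent copies of $O$.

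**Statistical model:** An element $P$ of the model $\mathcal M$ is a distribution of $O$ together with its regression $\bar Q$. Without positivity, the former need not determine the latter. The risk of a rule is $V_P(f)=E_P\bar Q(f(X),X)$.

We call $\mathcal M$ *convex* if, for all $P_1,P_2\in\mathcal M$ and $t\in[0,1]$, some element has distribution $tP_1+(1-t)P_2$ and risk function $tV_{P_1}+(1-t)V_{P_2}$.

For the main example, let $\mathcal H$ be a convex set of continuous curves $[0,1]\to[0,1]$. Let $\mathcal M(\mathcal H)$ require $\bar Q(\cdot,x)\in\mathcal H$ for all $x$, and leave the distribution $Q_X$ of $X$ unspecified. This model is convex, because the curve of a mixture at $x$ is a convex combination of the component curves at $x$. Derivative bounds, monotonicity, convexity and lower bounds on curvature can all be imposed through $\mathcal H$.

Our only assumption on the model is:

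$$\mathcal M\text{ is convex, and it is either dominated or of the form }\mathcal M(\mathcal H).\tag{1}$$

The dominated case allows restrictions across covariate values, such as additivity or bounded variation of $\bar Q$ when $Q_X$ is fixed.

**Target: the optimal remainder.** Let $\mathcal S$ be the set of probability vectors on $\{1,\dots,M\}$. Write

$$V_P(m)=V_P(f_m),\qquad V_P(q)=\sum_mq_mV_P(m),\qquad V_P^*=\min_mV_P(m).$$

A selector $\hat m$ is a possibly randomized function of the validation sample. Define

$$R_N=\inf_{\hat m}\sup_{P\in\mathcal M}\{E_PV_P(\hat m)-V_P^*\}.$$

Let $f_0$ be an optimal rule and $d_0(f,f_0)=V_{P_0}(f)-V_{P_0}(f_0)$. Then $R_N$ is the infimum of the numbers $r$ for which some selector satisfies

$$Ed_0(f_{\hat m},f_0)\le\min_md_0(f_m,f_0)+r\qquad\text{for all }P_0\in\mathcal M.$$

In $V$-fold cross-validation we select within each split and average the resulting inequalities. The selected index may then vary with the split. Weighted ensembles are covered by putting a grid of them in the library.

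## 2.1 Organization of article

Section 3 defines $D_n$ and proves the lower bound. Section 4 constructs the super-learner, and Section 5 proves its oracle inequality. Section 6 treats adaptation to an unknown model. Section 7 derives explicit remainders under smoothness and curvature, and Section 8 is a discussion. The Appendix contains a measurability argument and the examples that establish sharpness.

# 3 A lower bound for the remainder of any selector

## 3.1 Tempered risk and the complexity of a library

For $q\in\mathcal S$ and $\beta>0$, define the tempered risk

$$F_\beta(q,P)=-\frac1\beta\log\sum_mq_me^{-\beta V_P(m)}=\min_{p\in\mathcal S}\Big\{V_P(p)+\frac{\mathrm{KL}(p\|q)}\beta\Big\}.\tag{2}$$

The second equality is the Gibbs variational formula. Put $F_0(q,P)=V_P(q)$. The tempered risk is continuous and convex in $q$, and nonincreasing in $\beta$. If $q$ is uniform on a list of $K$ rules that contains $f$, then

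$$F_\beta(q,P)\le V_P(f)+\beta^{-1}\log K.\tag{3}$$

For $\beta\ge0$ and $\gamma>0$, let

$$D(\beta,\gamma)=\sup_{\tilde P\in\mathcal M}\ \min_{q\in\mathcal S}\ \sup_{P\in\mathcal M}\big\{F_\beta(q,P)-V_P^*-\gamma\,\mathrm{KL}(P\|\tilde P)\big\},$$

where $\mathrm{KL}(P\|\tilde P)$ is the divergence of a single observation. Our complexity measure is

$$D_n=\sup_{\beta>0}D(\beta,n/\beta).$$

The quantity $D(0,\gamma)$ is a decision-estimation coefficient. It asks for one randomized rule that is good throughout a neighborhood of $\tilde P$. By (3), a positive $\beta$ asks only for a short list containing a good rule for each nearby $P$. The coefficient $D_n$ weighs the logarithm of the length of this list against $n\,\mathrm{KL}(P\|\tilde P)$.

## 3.2 Lower bound

**Theorem 1** *For every model, every library and every $n\ge1$, we have $D_n\le R_n$.*

The argument is the usual one behind Fano's inequality; see Zhang (2006) and Chen et al. (2024) for related forms.

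**Proof:** Fix a selector based on $n$ observations, with worst-case remainder $r$. Let $q$ and $p$ be the distributions of its output under $\tilde P$ and $P$. By data processing, $\mathrm{KL}(p\|q)\le n\,\mathrm{KL}(P\|\tilde P)$. Hence (2) gives

$$F_\beta(q,P)-V_P^*\le r+(n/\beta)\,\mathrm{KL}(P\|\tilde P).$$

Since $q$ does not depend on $P$, we obtain $D(\beta,n/\beta)\le r$ for all $\beta>0$. □

# 4 An annealed super-learner

## 4.1 A convex program for updating the weights

Fix $\beta\ge0$, $\gamma>0$ and current weights $w\in\mathcal S$. The variables of the program are an output $q\in\mathcal S$, a replacement $p_m\in\mathcal S$ for each candidate $m$, and a measurable update $\pi$ that maps an observation to $\mathcal S$. For $w_m>0$, set

$$\ell_{m,P}(q,p,\pi)=V_P(p_m)-V_P(m)+\frac{\mathrm{KL}(p_m\|q)}\beta-\gamma E_P\log\frac{\pi_m(O)}{w_m}.\tag{4}$$

When $\beta=0$ we require $p_m=q$ and omit the divergence term. The program minimizes the convex function

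$$\Gamma_w(q,p,\pi)=\max_{m:w_m>0}\ \sup_{P\in\mathcal M}\ell_{m,P}(q,p,\pi).$$

A small value means that, whatever the truth, each candidate either has an adequate replacement close to $q$ or is expected to gain log-weight from the next observation.

We use a solution whose value is strictly within $\eta>0$ of the infimum. Such a solution keeps this property for nearby $w$ with the same support. Countably many solutions therefore serve all $w$, and the choice can be made measurable in $w$.

## 4.2 The selector

A *stage* with parameters $(\beta,\gamma,T)$ takes an input $w\in\mathcal S$ and $T$ unused validation observations $O_1,\dots,O_T$. It starts from $w^1=w$. At step $t$ it solves the program at $w^t$, obtains $(q^t,p^t,\pi^t)$, and sets $w^{t+1}=\pi^t(O_t)$. Its output is $\bar q=T^{-1}\sum_{t\le T}q^t$.

Given $k$ and $n$ with $2kn\le N$, the *annealed selector* is defined as follows.

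1. Let $q^{(0)}$ be uniform, and put $\beta_j=2^{k-j}$ for $0\le j\le k$.
2. For $j=1,\dots,k$, run a stage with parameters $(\beta_j,n/\beta_j,2n)$ and input $q^{(j-1)}$. Call its output $q^{(j)}$.
3. Draw $\hat m$ from $q^{(k)}$.

We take the tolerance $\eta=2^{-k}\log M/(4k)$.

# 5 Oracle inequality for the super-learner

## 5.1 Value of the program

**Lemma 1** *Under (1), $\inf\Gamma_w\le D(\beta,\gamma)$ for every $w\in\mathcal S$.*

We use the minimax theorem in the following form. Consider convex lower semicontinuous functions from a compact convex subset of a locally convex space to $(-\infty,\infty]$. If every finite convex combination of them is at most $c$ somewhere, then there is a point at which all of them are at most $c$. This follows from Fan (1953), applied to their continuous affine minorants.

**Proof:** Suppose that $\mathcal M$ is dominated by a probability measure $\nu$. The case $\mathcal M(\mathcal H)$ is reduced to this one in Appendix A.

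The updates $\pi$ form a weakly compact convex subset of $L^2(\nu)^M$. The map $\pi\mapsto-E_P\log\pi_m(O)$ is convex, and it is lower semicontinuous in norm by Fatou's lemma. It is therefore weakly lower semicontinuous. Also, $\mathrm{KL}(p_m\|q)$ is jointly convex and lower semicontinuous. Thus the minimax theorem applies to the functions $\ell_{m,P}$.

Take a finite convex combination of these functions. Since (4) is affine in $P$ and the model is convex, the combination equals $\sum_m\lambda_m\ell_{m,P_m}$, with $P_m\in\mathcal M$ and $\lambda\in\mathcal S$ supported where $w$ is positive. Let $\tilde P=\sum_m\lambda_mP_m\in\mathcal M$.

Choose $q$ attaining the minimum in the definition of $D(\beta,\gamma)$ at $\tilde P$. Let $p_m$ attain the minimum in (2) at $(q,P_m)$, with $p_m=q$ if $\beta=0$. Let $\pi_m=\lambda_m\,dP_m/d\tilde P$. Then

$$\sum_m\lambda_m\ell_{m,P_m}=\sum_m\lambda_m\big\{F_\beta(q,P_m)-V_{P_m}(m)-\gamma\,\mathrm{KL}(P_m\|\tilde P)\big\}-\gamma\,\mathrm{KL}(\lambda\|w).$$

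Because $V_{P_m}(m)\ge V^*_{P_m}$, this is at most $D(\beta,\gamma)$. The minimax theorem yields a triple with $\Gamma_w\le D(\beta,\gamma)$. □

## 5.2 Effect of one stage

**Lemma 2** *Assume (1). For every $P\in\mathcal M$, a stage with parameters $(\beta,\gamma,T)$ and input $w$ satisfies*

$$E_PF_\beta(\bar q,P)\le F_{T/\gamma}(w,P)+D(\beta,\gamma)+\eta.$$

**Proof:** Write $D=D(\beta,\gamma)$. Whenever $w^t_m>0$, Lemma 1 and (2) give

$$F_\beta(q^t,P)\le V_P(m)+D+\eta+\gamma E_P\Big[\log\frac{w^{t+1}_m}{w^t_m}\ \Big|\ O_1,\dots,O_{t-1}\Big].\tag{5}$$

In particular, the conditional expectation is bounded below by a constant. Since $\log w^t_m\le0$, induction shows that $w^t_m>0$ almost surely and $\log w^t_m$ is integrable, for every $m$ with $w_m>0$.

Let $p\in\mathcal S$ be supported on these indices. The logarithms telescope, and

$$\sum_mp_m\log\frac{w_m^{T+1}}{w_m}=\mathrm{KL}(p\|w)-\mathrm{KL}(p\|w^{T+1})\le\mathrm{KL}(p\|w).$$

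Average (5) over $t$ and over $m\sim p$, and take expectations. Convexity of $F_\beta$ in $q$ gives

$$E_PF_\beta(\bar q,P)\le V_P(p)+\frac\gamma T\mathrm{KL}(p\|w)+D+\eta.$$

Minimizing over $p$ and using (2) proves the lemma. □

## 5.3 Oracle inequality

**Theorem 2** *Assume (1) and $2kn\le N$. For every library and every $P_0\in\mathcal M$, the annealed selector satisfies*

$$Ed_0(f_{\hat m},f_0)\le\min_md_0(f_m,f_0)+2kD_n+2^{1-k}\log M.$$

*Consequently,*

$$D_N\le R_N\le2kD_n+2^{1-k}\log M.$$

With $k=\lceil\log_2(N\log M)\rceil$, the last term is at most $2/N$. This $k$ is $O(\log N)$ even when $\log M$ is a power of $N$. The selector is then within a factor $O(\log N)$, plus $2/N$, of the best worst-case remainder available from $\lfloor N/(2k)\rfloor$ observations for the same library and model. The constants are universal.

**Proof:** In stage $j$ we have $T/\gamma=2\beta_j=\beta_{j-1}$. Lemma 2, applied conditionally on the earlier stages, gives

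$$EF_{\beta_j}(q^{(j)},P_0)\le EF_{\beta_{j-1}}(q^{(j-1)},P_0)+D_n+\eta.$$

By (3), $F_{\beta_0}(q^{(0)},P_0)\le V^*_{P_0}+2^{-k}\log M$. Since $\beta_k=1$, summing over $j$ yields

$$EF_1(q^{(k)},P_0)-V^*_{P_0}\le kD_n+\tfrac54\,2^{-k}\log M.$$

Put $\Delta_m=V_{P_0}(m)-V^*_{P_0}\in[0,1]$. For any $q\in\mathcal S$,

$$F_1(q,P_0)-V^*_{P_0}=-\log\sum_mq_me^{-\Delta_m}\ge\sum_mq_m(1-e^{-\Delta_m})\ge(1-e^{-1})\sum_mq_m\Delta_m.$$

The oracle inequality follows because $\frac54(1-e^{-1})^{-1}<2$. The lower bound is Theorem 1. □

## 5.4 Necessity of a logarithmic gap

The logarithmic factors in Theorem 2 cannot both be replaced by constants.

**Proposition 1** *For each integer $L\ge1$, let $K=2^{L+1}-2$. There is a model satisfying (1), with uniform treatment and linear dose-response curves, and a library of size $M=2^K$, such that*

$$R_{\kappa n}\ge\frac{L}{60\sqrt\kappa}\,D_n\qquad\text{for all integers }n\ge K,\ \kappa\ge1.$$

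Here $L$ has order $\log\log M$. At $n=K$ it also has the order of the number of stages chosen above. The proof is in Appendix B.

# 6 Adaptation to an unknown model

Let $\mathcal M_1,\dots,\mathcal M_S$ be convex models, for example models with different degrees of smoothness and different shape restrictions. Assume that they are jointly dominated or that all have the form $\mathcal M(\mathcal H_s)$. They need not be nested, and their union need not be convex.

We ask whether one selector can achieve prescribed remainders $r_1,\dots,r_S>0$ on the respective models. Define

$$\Phi^s_\beta(q,P)=\min_{p\in\mathcal S}\Big\{\frac{V_P(p)-V_P^*}{r_s}+\frac{\mathrm{KL}(p\|q)}\beta\Big\}.$$

Call $(r_1,\dots,r_S)$ *$n$-compatible* if, for each $\beta>0$ and each finite mixture $\tilde P$ of distributions from these models, some $q\in\mathcal S$ satisfies

$$\Phi^s_\beta(q,P)\le1+(n/\beta)\,\mathrm{KL}(P\|\tilde P)\qquad\text{for all }s\text{ and all }P\in\mathcal M_s.\tag{6}$$

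**Theorem 3** *If a selector based on $n$ observations has remainder at most $r_s$ on $\mathcal M_s$ for every $s$, then $(r_s)$ is $n$-compatible.*

*Conversely, let $(r_s)$ be $n$-compatible. For $\alpha\in(0,1)$, put*

$$k=\lceil\log_2(5\alpha^{-1}\log M)\rceil,\qquad\kappa=\max\{2,\lceil10\alpha^{-1}\log S\rceil\}.$$

*Then one selector based on $k\kappa n$ observations satisfies, for every $s$ and every $P\in\mathcal M_s$,*

$$\Pr\nolimits_P\{V_P(\hat m)-V_P^*>10kr_s/\alpha\}\le\alpha.$$

The converse holds in probability rather than in expectation. For fixed $\alpha$ and $S$, its losses are only of order $\log\log M$. This includes the case of a single model.

**Proof:** The first assertion follows from the choices of $q$ and $p$ in the proof of Theorem 1.

For the converse, place the weights $w$ and the update $\pi$ on pairs $(s,m)$, while keeping $q,p_{sm}\in\mathcal S$. Replace (4) by

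$$\frac{V_P(p_{sm})-V_P(m)}{r_s}+\frac{\mathrm{KL}(p_{sm}\|q)}\beta-\frac n\beta E_P\log\frac{\pi_{sm}(O)}{w_{sm}},\qquad P\in\mathcal M_s.$$

In the proof of Lemma 1, distributions are now averaged only within a pair $(s,m)$, so that $P_{sm}\in\mathcal M_s$. Choose $q$ from (6) at $\tilde P=\sum\lambda_{sm}P_{sm}$, and take $\pi_{sm}=\lambda_{sm}\,dP_{sm}/d\tilde P$. That proof then shows that the program has value at most $1$. We solve it with tolerance $1$.

Let $\beta_j=2^{k-j}\alpha/(10k)$, and let $q^{(0)}$ be uniform. Run stage $j$ at $\beta_j$ for $\kappa n$ steps, starting from $w_{sm}=q^{(j-1)}_m/S$.

Fix $s$ and $P\in\mathcal M_s$. In the telescoping argument of Lemma 2, use a comparison distribution supported on the pairs with label $s$. Its divergence from $w$ is $\mathrm{KL}(p\|q^{(j-1)})+\log S$. Since $\kappa\beta_j\ge\beta_{j-1}$, we obtain

$$E\Phi^s_{\beta_j}(q^{(j)},P)\le E\Phi^s_{\beta_{j-1}}(q^{(j-1)},P)+2+\frac{\log S}{\kappa\beta_j}.$$

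Also $\Phi^s_{\beta_0}(q^{(0)},P)\le\beta_0^{-1}\log M$. Therefore

$$\beta_kE\Phi^s_{\beta_k}(q^{(k)},P)\le2^{-k}\log M+2k\beta_k+\frac{2\log S}\kappa\le\frac{3\alpha}5.$$

With $\Delta_m=V_P(m)-V_P^*$, the variational formula gives

$$\beta\Phi^s_\beta(q,P)=-\log\sum_mq_me^{-\beta\Delta_m/r_s}\ge(1-e^{-1})\sum_{m:\Delta_m>r_s/\beta}q_m.$$

Draw $\hat m$ from $q^{(k)}$. Since $1-e^{-1}>3/5$, the claim follows. □

# 7 Explicit remainders under smoothness and curvature

We now return to the setting of van der Laan and Luedtke (2016). Assume that $G_0(\cdot\mid x)$ has a density bounded below by $g_*>0$ for every $x$. For an integer $J\ge1$, let $\mathcal H_J$ consist of the $J$ times continuously differentiable curves $\varphi:[0,1]\to[0,1]$ with $|\varphi^{(J)}|\le\Lambda$, where $\Lambda>0$. We distinguish two cases.

* **Smooth case:** $\mathcal H=\mathcal H_J$, and $b=J$. The output is a member of the library.
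* **Curved case:** $J\ge2$, $\mathcal H=\{\varphi\in\mathcal H_J:\varphi''\ge\mu\}$ with $\mu>0$, and $b=2J-2$. The output is a convex combination of members of the library.

Constants in this section depend only on $J,\Lambda,g_*,\mu$ and the entropy parameters below.

**Theorem 4** *In either case, there is a super-learner $\hat f$ such that, for all $P_0\in\mathcal M(\mathcal H)$,*

$$Ed_0(\hat f,f_0)\le\min_md_0(f_m,f_0)+C\epsilon_N,$$

*with the following values of $\epsilon_N$.*

*(i) If $\log M\le N$, then $\epsilon_N=(\log M/N)^{b/(2J+1)}$.*

*(ii) Suppose that, for every $\delta>0$, the library can be partitioned into at most $\exp(B\delta^{-v})$ cells of supremum-norm diameter at most $\delta$. Suppose that $B\ge1$, $v>0$ and $v(J-1)<2J+1$. Then*

$$\epsilon_N=N^{-b/\{2J+1+v(b-J+1)\}}.$$

*For uniform treatment, and $\mu\le\min(1,\Lambda)/4$ in the curved case, no estimator improves these orders uniformly over the indicated libraries.*

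The smooth case of (i) can also be obtained by retuning the bandwidth of the kernel selector. In the smooth case of (ii), the exponent is $J/(2J+1+v)$. The net estimator in Theorem 7 of van der Laan and Luedtke has exponent $J/(2J+1+vJ)$, which is strictly smaller for $J>1$.

Under curvature, their Theorem 8 concerns a smoothed risk and has leading constant larger than one. Here the risk is unsmoothed and the leading constant is one. Neither an interior optimum nor an accurate candidate is required. In particular, (i) gives a remainder below $N^{-1/2}$ for $J\ge3$ and polynomial $M$.

The proof uses a stability bound for differences of risks.

**Lemma 3** *Let $P,\tilde P\in\mathcal M(\mathcal H_J)$, and put $h=\min\{1,\mathrm{KL}(P\|\tilde P)^{1/(2J+1)}\}$. For rules $f,\tilde f$, put $\rho=\|f-\tilde f\|_{L^2(Q_X+\tilde Q_X)}$. Then*

$$\big|V_P(\tilde f)-V_P(f)-V_{\tilde P}(\tilde f)+V_{\tilde P}(f)\big|\le C\min(\rho,h)\,h^{J-1}.$$

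**Proof:** If $h=0$, the distributions agree, and positivity and continuity show that the risks agree. Let $h>0$. We first show that any $\theta\in C^J[0,1]$ with $|\theta^{(J)}|\le2\Lambda$ satisfies

$$\|\theta\|_\infty+h\|\theta'\|_\infty\le C\{h^J+h^{-1/2}\|\theta\|_{L^2[0,1]}\}.\tag{7}$$

On an interval of length $h$, subtract a Taylor polynomial of degree $J-1$. The remainder and $h$ times its derivative are $O(h^J)$. By equivalence of norms on polynomials, the polynomial and $h$ times its derivative are bounded by $Ch^{-1/2}$ times its $L^2$ norm on that interval. This proves (7). Taking $h=1$ also shows that the curves in $\mathcal H_J$ are uniformly Lipschitz.

Let $\theta_x$ be the difference between the two regression curves at $x$. The chain rule for divergence, Pinsker's inequality and positivity give $E_{Q_X}\|\theta_X\|^2_{L^2}\le Ch^{2J+1}$. By (7) and Cauchy–Schwarz,

$$\big|E_{Q_X}\{\theta_X(\tilde f(X))-\theta_X(f(X))\}\big|\le C\min(1,\rho/h)\,h^J.$$

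The remaining term is $\int u\,d(Q_X-\tilde Q_X)$, where $u(x)$ is the difference of the $\tilde P$-regression at $\tilde f(x)$ and $f(x)$. We have $|u|\le C|f-\tilde f|$. By Cauchy–Schwarz, this term is at most $C\rho$ times the Hellinger distance between $Q_X$ and $\tilde Q_X$. It is thus at most $C\rho h^{J+1/2}$, which suffices because $\rho\le\sqrt2$ and $h\le1$. □

**Proof of Theorem 4:** The lower bounds are proved in Appendix B. Write $s=2J+1$.

*The final stage.* We claim that, for every $h_0\in(0,1]$,

$$D(0,h_0^{b-s})\le C(h_0^b+N^{-1}).\tag{8}$$

In the curved case, this stage uses an enlarged library. It consists of all convex combinations whose coefficients are multiples of $1/(MN)$. It contains the original rules and approximates their convex hull within $2/N$ in supremum norm.

In the smooth case, let $f$ and $\tilde f$ be the best library members under $P$ and $\tilde P$. Lemma 3 gives $V_P(\tilde f)-V_P(f)\le Ch^J$.

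In the curved case, let them minimize the two risks over the convex hull. Strong convexity and Lemma 3 give

$$\tfrac\mu2\rho^2\le\{V_P(\tilde f)-V_P(f)\}+\{V_{\tilde P}(f)-V_{\tilde P}(\tilde f)\}\le C\rho h^{J-1}.$$

Both terms in braces are nonnegative. Hence $\rho\le Ch^{J-1}$ and $V_P(\tilde f)-V_P(f)\le Ch^{2J-2}$. Rounding $\tilde f$ to the enlarged library costs $C/N$.

In both cases, take $q$ to be the point mass at the resulting rule. Since $\mathrm{KL}(P\|\tilde P)\ge h^s$ and $b<s$, the claim follows from

$$\sup_{h\ge0}\{Ch^b-h_0^{b-s}h^s\}\le C'h_0^b.$$

*Part (i).* Set $h_0=(\log M/N)^{1/s}$. Run one stage with parameters $(0,h_0^{b-s},N)$ and tolerance $h_0^b$, from weights that are uniform on the original library. Lemma 2, (3) and (8) give the remainder $Ch_0^b$.

*Part (ii).* Partition the original library at diameter $\delta$. Given $\tilde P$, take the $\tilde P$-best rule in each cell, and let $q$ be uniform on these rules. This use of cell leaders follows Rakhlin, Sridharan and Tsybakov (2017).

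Apply Lemma 3 to the $P$-best rule and the leader of its cell. Together with (3), this gives

$$D(\beta,\gamma)\le\frac{B\delta^{-v}}\beta+\sup_{h\ge0}\{C\delta h^{J-1}-\gamma h^s\}.\tag{9}$$

Choose $\zeta\in(0,1)$ with $v(J-1)<(1-\zeta)s$, and set

$$h_0=N^{-1/\{s+v(b-J+1)\}},\qquad\delta_i=2^{-i}h_0^{b-J+1},\qquad e_i=2^{-\zeta i}h_0^b.$$

Then $e_0=\epsilon_N\ge1/N$ and $\delta_0^{-v}h_0^{-s}=N$. Let $I\ge0$ be the first index with $\delta_I\le e_0$. We have $I=O(\log N)$, and $I=0$ when $J=1$.

For $1\le i\le I$, put $h_i=2^{(1-\zeta)i/(J-1)}h_0$, so that $\delta_ih_i^{J-1}=e_i$. Define

$$\beta_0=0,\qquad\beta_i=\delta_i^{-v}/e_i\quad(i\ge1),\qquad\gamma_i=e_ih_i^{-s},\qquad T_i=\lceil\gamma_i\beta_{i+1}\rceil.$$

Run stages with parameters $(\beta_i,\gamma_i,T_i)$ and tolerance $e_i$, in the order $i=I,I-1,\dots,0$. In the curved case, only the last stage uses the enlarged library. By (8) and (9), $D(\beta_i,\gamma_i)\le Ce_i$ for each stage.

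Start from weights $w$ that are uniform on one representative of each cell at diameter $\delta_{I+1}$. By (3),

$$F_{\beta_{I+1}}(w,P_0)\le V^*_{P_0}+C\delta_{I+1}+Be_{I+1}\le V^*_{P_0}+C'e_0,$$

where $V^*_{P_0}$ refers to the original library. Since $T_i/\gamma_i\ge\beta_{i+1}$, repeated use of Lemma 2 bounds the expected final risk by $V^*_{P_0}+C\sum_ie_i\le V^*_{P_0}+C'e_0$.

Finally, $\gamma_i\beta_{i+1}=2^{v+\zeta}\delta_i^{-v}h_i^{-s}$. This sequence starts at $2^{v+\zeta}N$ and decreases geometrically, by the choice of $\zeta$. Hence $\sum_iT_i\le C_1N$. Replacing $N$ by $\lfloor N/C_1\rfloor$ completes the proof, the assertion being trivial for bounded $N$. □

# 8 Discussion

Theorems 1 and 2 reduce the search for the optimal remainder to a calculation involving one observation. The reduction holds for every library and every model satisfying (1). Its proof never estimates the risks of the candidates, which is why it remains valid when shape restrictions make selection faster than evaluation. The annealed selector is asymptotically equivalent to the oracle whenever $kD_n+2^{-k}\log M$ is negligible relative to the oracle's dissimilarity.

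Several limitations remain. The treatment mechanism is known, and the model, or a finite collection of models, is an input to the procedure. The programs are convex but generally infinite-dimensional, and we make no claim about running time. Theorem 1 concerns selection from a fixed library using the validation sample. Proposition 1 shows that a logarithmic gap is necessary, but we have not determined the exact trade-off between the factor in the remainder and the factor in the sample size.

# Appendix

## A Proof of Lemma 1 for an unspecified covariate distribution

Let $\mathcal M=\mathcal M(\mathcal H)$ and $D=D(\beta,\gamma)$. Let $\mathcal M_x$ be the submodel in which $X=x$ almost surely. Let $\mathcal C_x$ be the set of pairs $(q,p)$ for which some update $\pi(x,\cdot)$ gives $\ell_{m,P}\le D$ for all $m$ with $w_m>0$ and all $P\in\mathcal M_x$. This set is compact, being the projection of a compact set.

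For finitely many covariate values, the submodel with $Q_X$ supported on those values is convex and dominated. Its coefficient is at most $D$. The dominated case thus shows that the sets $\mathcal C_x$ have the finite intersection property. Fix $(q,p)\in\bigcap_x\mathcal C_x$.

It remains to choose the update measurably in $x$. For fixed $x$, replacing $\pi_m$ by $(1-t)\pi_m+t/M$ increases (4) by at most $-\gamma\log(1-t)$. The new update can be approximated in $L^1(G_0(\cdot\mid x))$, for both values of $y$, by continuous updates bounded below by $t/M$. Their expected logarithms converge uniformly over $\mathcal M_x$.

Fix a countable uniformly dense family of strictly positive continuous updates on $[0,1]\times\{0,1\}$. Given $\eta>0$, for each $x$ some member has $\ell_{m,P}\le D+\eta$ throughout $\mathcal M_x$, for all relevant $m$. Choose the first such member. This choice is measurable in $x$, because the inequalities need only be checked on a countable uniformly dense subset of $\mathcal H$.

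For a general $P\in\mathcal M(\mathcal H)$, the quantity $\ell_{m,P}$ is the $Q_X$-integral of its conditional versions. Hence $\Gamma_w\le D+\eta$. Since $\eta$ is arbitrary, the lemma follows. The same argument applies to the pairs $(s,m)$ in Theorem 3. □

## B Proofs of sharpness

We use Assouad's argument. Let $X$ be uniform on $K$ points, and let $A$ be independent and uniform. For $\sigma\in\{-1,1\}^K$, let

$$\bar Q_\sigma(a,x)=\varphi_0(a)+\sigma_x\phi(a)\in[1/4,3/4].$$

Changing one sign produces a divergence of at most $64N\|\phi\|_{L^2}^2/(3K)$ between the samples. Suppose that

$$N\|\phi\|_{L^2}^2\le K/50.\tag{10}$$

Pinsker's inequality then bounds the total variation distance by $1/2$. Under the uniform prior on $\sigma$, every procedure therefore misidentifies each sign with probability at least $1/4$.

**Lower bounds in Theorem 4.** Take $h_0$ from the proof of the corresponding upper bound. Put $K=\lfloor\log_2M\rfloor$ in (i), and $K=\lfloor\delta_0^{-v}\rfloor$ in (ii). In both cases $Nh_0^{2J+1}\le2K$.

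Let $\psi$ be smooth, odd, supported in $[-1/2,1/2]$ and nonnegative on $[0,\infty)$, with $\psi(t)=t$ for $|t|\le1/4$. Set

$$\phi(a)=ch_0^J\psi\big((a-\tfrac12)/h_0\big).$$

Take $\varphi_0=1/2$ in the smooth case, and $\varphi_0(a)=1/2+\mu(a-1/2)^2$ in the curved case. For a sufficiently small constant $c>0$, both curves $\varphi_0\pm\phi$ belong to $\mathcal H$, take values in $[1/4,3/4]$, and satisfy (10).

Fix a minimizer of each curve. Let the library consist of the $2^K$ rules taking these two values, repeating rules if necessary in (i). It contains an optimal rule for every $\sigma$.

In the smooth case, a treatment on the wrong side of $1/2$ loses at least $ch_0^J/4$. In the curved case, for $c\le\mu/2$, the minimizers are $1/2\mp ch_0^{J-1}/(2\mu)$. By convexity, a treatment on the wrong side loses at least $c^2h_0^{2J-2}/(4\mu)$. The same bounds hold at the treatment $1/2$ itself. Thus every estimator has worst-case remainder at least $c'h_0^b$.

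In (ii), the library has diameter at most $\delta_0$ and logarithmic size at most $\delta_0^{-v}$. It therefore satisfies the entropy condition. □

**Proof of Proposition 1.** Keep the design above, with $Q_X$ known. Divide the $K$ covariate values into blocks of sizes $2,4,\dots,2^L$, and put $\omega_x=2^{-j}$ on block $j$. Let the model be

$$\bar Q(a,x)=\tfrac12+\theta_x(a-\tfrac12),\qquad|\theta_x|\le\tfrac12.$$

Let the library contain all rules with $f(x)=(1\pm\omega_x)/2$. The wrong choice at $x$ costs $\omega_x|\theta_x|/K$.

Pinsker's inequality gives $\mathrm{KL}(P\|\tilde P)\ge\sum_x(\theta_x-\tilde\theta_x)^2/(6K)$. When $q$ is a product distribution over $x$, the quantity $F_\beta(q,P)-V_P^*$ is a sum over $x$. We may thus bound $D(\beta,n/\beta)$ one coordinate at a time.

A uniform choice at $x$ contributes at most $1/\beta$, by (3). The $\tilde P$-optimal choice contributes at most

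$$\sup_{t\ge0}\Big\{\frac{\omega_xt}K-\frac{nt^2}{6K\beta}\Big\}\le\frac{2\beta\omega_x^2}{Kn}.$$

Choosing the better option at each $x$ and summing two geometric series gives

$$D(\beta,n/\beta)\le\sum_{j=1}^L\min\Big\{\frac{2^j}\beta,\frac{2^{1-j}\beta}{Kn}\Big\}\le\frac6{\sqrt{Kn}}.$$

For $N\ge K$, the choices $\theta_x=\pm\frac25\sqrt{K/N}$ satisfy (10). Since $\sum_x\omega_x=L$, we obtain $R_N\ge L/(10\sqrt{KN})$. Taking $N=\kappa n$ proves the proposition. □
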